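\documentclass[twoside,11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\oR}{{\mathbb R}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newtheorem{defn}{Definition}
\newtheorem{res}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ex}{Example}
\newenvironment{proof}[1]{\noindent{\bf Proof of #1:} }{\hfill $\square$ \\}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\Large\bf Stationary renewal processes on networks with loops}\\[.3in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{verse}
{\footnotesize
\noindent
{\bf Abstract}\\
\noindent
We construct point processes on linear networks of arbitrary topology that
are nearest-neighbour Markov, are isotropic to all orders in the shortest
path distance, and restrict to the same stationary renewal process on every
shortest path. The edges must be long compared with the spacings, by a factor
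that does not depend on the size of the network. In the limit of long edges
we characterise the attainable spacing laws by a condition at one vertex of
maximal degree, and show that giving up the Markov property yields no
further laws. For every continuous, strictly positive pair correlation
function of finite range, the same condition gives the critical intensity
for existence on networks with long edges.\\[0.1in]
\noindent
{\em Keywords \& Phrases:} Cluster expansion; Isotropy; Linear network;
Markov point process; Pseudostationarity; Renewal process.\\[0.1in]
\noindent
{\em 2020 Mathematics Subject Classification:} 60G55, 60K05, 60D05.
}
\end{verse}

\section{Introduction}

Second order methods for point patterns on linear networks usually assume
pseudostationarity: the intensity is constant and the pair correlation is a
function of the shortest path distance. Models with this property are hard to
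find. Baddeley et al.~\cite{Badd17} showed that many standard constructions
lose it when the network contains loops. The main response has been to change
the metric. Anderes et al.~\cite{Ande20} and Bolin and Simas \cite{Boli26}
obtain covariance functions that are isotropic in the resistance metric and
its relatives, and M\o ller and Rasmussen \cite{Moll24} build Cox processes
from the former. A Markov property makes matters worse. Bolin et
al.~\cite{Boli23} prove that already on a cycle with one pendant edge a
Gaussian field with continuous isotropic covariance cannot be Markov of
order one, in either the shortest path or the resistance metric.

On the real line, renewal processes are both stationary and Markov, have
explicit moments, and describe inhibition as well as clustering. Van Lieshout
\cite{Lies17} proposed to carry them over to networks as nearest-neighbour
Markov point processes in the sense of \cite{Badd89}. Her models are specified
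by their densities. They have the Markov property by construction, but their
moments are not explicit and nothing forces them to be pseudostationary. This
leaves two questions. Can a renewal process on a general network be
stationary? If so, what can its spacing law be?

We answer both for networks whose edges are long compared with the spacings
or, equivalently, for dense patterns on an arbitrary fixed network. There is
an obvious obstruction. At a vertex of degree $\Delta$, every two of the
$\Delta$ distances to the first point along an edge must be distributed as
the backward and forward recurrence times on the line. We call this the
junction condition, and prove that in the limit it is the only obstruction
(Theorem~\ref{t:main}). Every law that satisfies it is a limit of spacing laws
of processes that are exactly Markov, exactly isotropic to all orders and
exactly renewal along every shortest path. In particular, every network
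carries non-Poisson processes of this kind. It also follows that there is a
most regular limiting law: uniform if the largest degree is three, triangular
if it is four.

Under strict versions of the junction condition and of a second condition due
to loops, no approximation of the law is needed, provided that shortest paths
are almost everywhere unique or correlations have finite range
(Theorem~\ref{t:exact}). For continuous, strictly positive pair correlation
functions of finite range this gives a sharp critical intensity
(Theorem~\ref{t:critical}). A weak form of the loop condition is necessary
(Theorem~\ref{t:loop}). We do not treat short edges or exact hard cores, and
make no attempt to optimise the required edge length.

The idea is to impose a nearest-neighbour product form on the product
densities instead of on the probability density. Stationarity and the Markov
property are then built in, and the difficulty is to show that the process
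exists. Constructing a process from its product densities by
inclusion--exclusion goes back to Ambartzumian and Sukiasian \cite{Amba91};
see also Kuna et al.~\cite{Kuna07}. The closest model known to us is Shearer's
hard core process, which Hofer-Temmel \cite{Hofe17} defines on general metric
spaces. These works use a product over all pairs, and their general existence
criteria require low intensity. To reach the critical intensity we add
corrections at the junctions and expand in the edge length instead.

The paper is organised as follows. Section~\ref{S:prelim} fixes notation.
Section~\ref{S:results} contains the definitions, the results and the
construction. Sections~\ref{S:lemmata} and \ref{S:theorems} contain the proofs.

\section{Preliminaries} \label{S:prelim}

\subsection{Networks}

A {\em network} $L$ is a finite, simple, connected graph in which each edge
$e$ is identified with an interval of length $l_e>0$. It carries the length
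measure $\lambda$ and the shortest path metric $d$. This covers linear
networks and the graphs with Euclidean edges of \cite{Lies17}, parametrised by
arc length. We write $tL$ for $L$ with all lengths multiplied by $t$.

A {\em geodesic} is an isometric image of an interval. A path that is shorter
than half of every cycle is the only geodesic between its endpoints. We call
$L$ {\em generic} if almost every pair of points is joined by only one
geodesic. Routes that use different ends of the edges containing the two
points have lengths that are different affine functions of their positions.
Hence $L$ is generic whenever geodesics between vertices are unique, which is
the case for Lebesgue almost all edge lengths.

\subsection{Product densities}

For a function $\varphi$ of finite configurations $\xx\subset L$, with
cardinality $n(\xx)$, write
\[
\int \varphi(\xx)\,d\xx=\varphi(\emptyset)+\sum_{n\geq1}\frac1{n!}
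\int_{L^n}\varphi(\{x_1,\dots,x_n\})\,d\lambda(x_1)\cdots d\lambda(x_n).
\]
A point process $X$ has Janossy density $j$ if
$P(X\in A)=\int 1_A(\xx)j(\xx)\,d\xx$. Its density with respect to the unit
rate Poisson process is then $e^{\lambda(L)}j$, and its product densities are
$k(\xx)=\int j(\xx\cup\yy)\,d\yy$. The following inversion is standard.

\begin{res} \label{L:invert}
Let $k$ be measurable with $k(\emptyset)=1$ and $|k(\xx)|\leq C^{n(\xx)}$
almost everywhere. If
\begin{equation} \label{e:invert}
j(\xx)=\int(-1)^{n(\yy)}k(\xx\cup\yy)\,d\yy
\end{equation}
is non-negative almost everywhere, then it is the Janossy density of the
unique point process with product densities $k$.
\end{res}

\subsection{Renewal processes on the line}

A {\em spacing law} is a distribution $F$ on $(0,\infty)$ with finite mean
$1/\rho$. We write $F_n\to F$ for weak convergence together with convergence
of the means, and put
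\[
S=1-F,\qquad \tau=\rho S,\qquad Z(t)=\int_t^\infty\tau(s)\,ds .
\]
By convexity of $Z$, $F_n\to F$ if and only if $\rho_n\to\rho$ and $Z_n\to Z$
pointwise. Consider a stationary, simple, almost surely non-empty point
process on $\oR$ whose typical interval has law $F$. By the Palm--Khinchin
equations \cite{Dale03}, an interval of length $t$ is empty with
probability $Z(t)$.

If $F$ has a density $f$, let $u=\sum_{m\geq1}f^{*m}$ be the renewal density
and $g=u/\rho$ the pair correlation function. We set $g(\infty)=1$ and say
that $g$ has {\em finite range} if $g(t)=1$ for all large $t$. With $\delta$
the unit mass at zero, and $u$ locally bounded,
\begin{equation} \label{e:renewal}
(\delta+u)*(\delta-f)=\delta,\qquad f=\sum_{m\geq1}(-1)^{m-1}u^{*m}.
\end{equation}
The stationary renewal process has product densities
$\rho^n\prod_i g(x_{i+1}-x_i)$ for $x_1<\dots<x_n$.

\section{Renewal processes on networks} \label{S:results}

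\subsection{Gaps and stationarity}

The {\em gaps} of a configuration $\xx$ are the connected components of
$L\setminus\xx$.

\begin{defn} \label{d:stat}
A point process $X$ on $L$ is {\em stationary along geodesics} with spacing
law $F$ if there is a stationary, simple, almost surely non-empty point
process $Y$ on $\oR$, whose typical interval has law $F$, such that
$\gamma^{-1}(X)$ is distributed as $Y\cap[0,T]$ for every isometry
$\gamma:[0,T]\to L$.
\end{defn}

\begin{defn} \label{d:renewal}
A point process on $L$ is an {\em isotropic renewal process} with spacing law
$F$ if it has the following properties.
\begin{itemize}
\item[(M)] It has a Janossy density $j(\xx)=\beta^{n(\xx)}\prod_GJ(G)$, where
$\beta>0$, $J\geq0$ is measurable and $G$ runs through the gaps of $\xx$.
\item[(S)] It is stationary along geodesics, with $Y$ the stationary renewal
process with spacing law $F$.
\item[(I)] Its product densities $k(\xx)$ depend only on the distances
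$d(x,y)$, $x,y\in\xx$.
\end{itemize}
\end{defn}

Under (M), the conditional intensity $j(\xx\cup\{z\})/j(\xx)$ depends only on
$z$ and the gap that contains it. A strictly positive density of this form is
therefore a Markov function in the sense of \cite{Badd89,Lies17}, two points
being neighbours if they border a common gap. On an interval this is the usual
nearest-neighbour relation. Property (S) implies pseudostationarity, because
any two points lie on a geodesic.

\subsection{The junction condition}

Throughout, $\Delta\geq2$ is an integer.

\begin{defn} \label{d:junction}
A spacing law satisfies the {\em junction condition} (J) of degree $\Delta$ if
there is a random vector $(T_1,\dots,T_\Delta)$, called a junction vector,
with
\[
P(T_i>s,\;T_j>t)=Z(s+t)\qquad\mbox{for all } i\neq j \mbox{ and } s,t\geq0 .
\]
It satisfies (J$^+$) if the law $\Lambda$ of this vector can be chosen so that
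$\Lambda\geq c\,\tau^{\otimes\Delta}$ for some $c>0$.
\end{defn}

Here and below we identify densities with measures. If $F$ has a density, the
requirement is that every pair $(T_i,T_j)$ has density $\rho f(s+t)$. By
averaging over permutations, $\Lambda$ may be taken symmetric. For $\Delta=2$,
(J) always holds. Our first main theorem is the following.

\begin{thm} \label{t:main}
Let $L$ be any network with largest vertex degree $\Delta\geq2$ and let $F$ be
a spacing law. The following are equivalent.
\begin{itemize}
\item[(a)] $F$ satisfies (J) of degree $\Delta$.
\item[(b)] There are $t_n\to\infty$ and $F_n\to F$ such that $t_nL$ carries a
point process that is stationary along geodesics with spacing law $F_n$.
\item[(c)] There are $t_n\to\infty$ and $F_n\to F$ such that $t_nL$ carries an
isotropic renewal process with spacing law $F_n$.
\end{itemize}
\end{thm}

The next lemma makes the condition concrete. Its first part uses the simplex
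distributions familiar from Archimedean copulas \cite{McNe09,Will56}.

\begin{res} \label{L:explicit}
Let $\Delta\geq3$.
\begin{itemize}
\item[(a)] Condition (J) holds for all mixtures, with finite mean, of
exponential laws and of the laws $S(t)=(1-t/b)_+^{\Delta-2}$, $b>0$. These
include all spacing laws with non-increasing density if $\Delta=3$, and all
with non-increasing convex density if $\Delta=4$.
\item[(b)] If $F$ satisfies (J) and has finite moments $m_1,m_2,m_3$, then
\[
\frac{m_1m_3}{m_2^2}-1\;\geq\;\frac{\Delta-2}{2(\Delta+1)},
\]
with equality if and only if $S(t)=(1-t/b)_+^{\Delta-2}$ for some $b>0$.
\end{itemize}
\end{res}

The left hand side in (b) is the squared coefficient of variation of the
spacing that covers a given location. It is $1/2$ for a Poisson process and
$0$ for a lattice. Thus a single branching point keeps dense stationary
patterns away from a lattice, and by Theorem~\ref{t:main} the extremal law is
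a limit of spacing laws of isotropic renewal processes.

\subsection{Exact existence}

To realise a given law exactly, we ask that correlations decay faster than
the probability of a long gap.

\begin{defn} \label{d:loop}
A spacing law satisfies the {\em loop condition} (L$^+$) if it has a
continuous density on $[0,\infty)$ and, for some $\alpha>0$ and
$0<\theta<\kappa$,
\[
f(t)=\alpha\theta e^{-\theta t}+O(e^{-\kappa t}),\qquad
g(t)=1+O(e^{-\kappa t}).
\]
\end{defn}

\begin{thm} \label{t:exact}
Let $F$ satisfy (J$^+$) of degree $\Delta$ and (L$^+$). There is
$\ell_0=\ell_0(F,\Delta)$ such that every generic network with degrees at most
$\Delta$ and edge lengths at least $\ell_0$ carries an isotropic renewal
process with spacing law $F$ and strictly positive density. If $g$ has finite
range, the network need not be generic.
\end{thm}

\begin{ex}
Let $g(t)=1+ae^{-\kappa t}$ with $a>0$, and let $\rho>0$ be arbitrary. By
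(\ref{e:renewal}), $S$ has Laplace transform
$(z+\kappa)/\{(z+\rho)(z+\kappa)+\rho az\}$. The denominator is positive at
$0$ and negative at $-\kappa$, so $F$ is a mixture of two exponential laws
with rates $\theta<\kappa<\theta'$. Hence (L$^+$) holds, and mixing two vectors
of independent exponential variables gives (J$^+$) for every $\Delta$.
\end{ex}

Theorem~\ref{t:main} follows from Theorem~\ref{t:exact} by approximation.

\begin{res} \label{L:approx}
Every law that satisfies (J) is a limit of laws that satisfy (J$^+$) and
(L$^+$) and whose pair correlation functions have finite range.
\end{res}

In applications one prescribes the intensity and the pair correlation
function. Let $\rho_c(g,\Delta)\leq\infty$ be the supremum of those $\rho$ for
which $\rho g$ is the renewal density of a spacing law satisfying (J) of
degree $\Delta$.

\begin{res} \label{L:thin}
Let $g:[0,\infty)\to(0,\infty)$ be continuous and of finite range. Then
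$\rho_c>0$, and for $0<\rho<\rho_c$ the function $\rho g$ is the renewal
density of a law that satisfies (J$^+$) and (L$^+$).
\end{res}

\begin{thm} \label{t:critical}
Let $g:[0,\infty)\to(0,\infty)$ be continuous and of finite range.
\begin{itemize}
\item[(a)] If $0<\rho<\rho_c(g,\Delta)$, there is $\ell_0$ such that every
network with degrees at most $\Delta$ and edge lengths at least $\ell_0$
carries an isotropic renewal process with intensity $\rho$ and pair
correlation function $g$.
\item[(b)] If $\rho>\rho_c(g,\Delta)$, there is $\ell_0$ such that no network
with a vertex of degree $\Delta$ and edge lengths at least $\ell_0$ carries a
process satisfying (S) with renewal density $\rho g$.
\end{itemize}
\end{thm}

Some condition like (L$^+$) is needed in Theorem~\ref{t:exact}.

\begin{thm} \label{t:loop}
Let $F$ have a pair correlation function $g$ that is continuous and strictly
positive on $[0,\infty)$ and tends to one. Suppose that every sufficiently
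long circle carries a process satisfying (M) and (S) with spacing law $F$.
Then, as $T\to\infty$,
\[
\int_T^{T+1}|g(t)-1|\,dt=O\Big(\sum_{m\geq0}S(T+m)\Big).
\]
\end{thm}

For $S(t)=O(e^{-\theta t})$ the right hand side is $O(e^{-\theta T})$. So the
rate $\kappa>\theta$ in (L$^+$) is sharp apart from the boundary case.

\begin{ex}
The junction condition does not imply this decay. Let $\Delta\geq3$ and
$f_0(t)=(\Delta-1)(1-t)_+^{\Delta-2}$, with Laplace transform $\hat f_0$. The
function $1-\hat f_0$ is entire of exponential type, is not constant, and
tends to one at $+\infty$. By Hadamard's theorem it has a zero $z_0\neq0$. Take
$\theta>|z_0|$ and $f=(1-\epsilon)f_0+\epsilon\theta e^{-\theta t}$. By
Lemma~\ref{L:explicit}, $f_0$ satisfies (J) of degree $\Delta+1$, so $f$
satisfies (J$^+$) of degree $\Delta$. For small $\epsilon$, $1-\hat f$ has a
zero near $z_0$, which is a pole of the transform of $g-1$. Hence the
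conclusion of Theorem~\ref{t:loop} fails.
\end{ex}

\subsection{The construction} \label{S:construct}

Assume (J$^+$) and (L$^+$). Two distinct points $x,y\in\xx$ are
{\em mutually visible} if no other $z\in\xx$ satisfies $d(x,z)+d(z,y)=d(x,y)$.
Given $R>0$, a {\em star} of $\xx$ is a maximal set
$\{y_1,\dots,y_m\}\subseteq\xx$ of $m\geq3$ mutually visible points such that
$d(y_i,y_j)=a_i+a_j$ for all $i\neq j$, with $a_i\in(0,R]$. The $a_i$ are
determined by the distances. A {\em junction weight} of range $R$ is a bounded,
symmetric, measurable function $\Psi$ on $(0,\infty]^\Delta$ that is unchanged
when an argument larger than $R$ is replaced by $\infty$, and equals one when
at most two arguments are finite. Our processes have product densities
\begin{equation} \label{e:k}
k(\xx)=\rho^{n(\xx)}\prod_{\{x,y\}\ {\rm visible}}g(d(x,y))
\prod_{\rm stars}\Psi(a_1,\dots,a_m,\infty,\dots,\infty),
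\end{equation}
with the same $\Psi$ on all networks.

The choice of $\Psi$ needs some notation. By M\"obius inversion, a measurable
function on $(0,\infty]^I$, $I$ finite, can be written uniquely as
$\varphi(a)=\sum_{A\subseteq I}\varphi_A(a_A)$, where $\varphi_A$ vanishes if
one of its arguments is $\infty$. Put
\[
\|\varphi\|_\sigma=\sum_{A\subseteq I}\;\sup_{a_A\in(0,\infty)^A}
|\varphi_A(a_A)|\,e^{\sigma\sum_{i\in A}a_i}.
\]
This norm is submultiplicative. Fix $\sigma\in(\theta,\kappa)$ and write
$\|\cdot\|=\|\cdot\|_\sigma$. A {\em functional} $\nu$ is a family of signed
measures $\nu_A$ on $(0,\infty)^A$, with $\nu_\emptyset$ a number. We set
\[
\nu(\varphi)=\sum_A\int\varphi_A\,d\nu_A,\qquad
\|\nu\|=\max_A\int e^{-\sigma\sum_{i\in A}a_i}\,d|\nu_A| .
\]
Then $|\nu(\varphi)|\leq\|\nu\|\|\varphi\|$, and norms multiply under tensor
products. Integration against a finite signed measure on $(0,\infty]^I$ is a
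functional: take for $\nu_A$ its marginals, restricted to finite arguments.

For $0<s,l<\infty$ define signed measures on $(0,\infty]$ and $(0,\infty]^2$ by
\begin{align}
S(s)\,\nu_s(\varphi)&=\varphi(s)-\int_0^s\varphi(a)f(s-a)\,da, \label{e:nu}\\
Z(l)\,\mu_l(\varphi)&=\varphi(\infty,\infty)-\rho\int_0^l\varphi(a,l-a)\,da
\label{e:mu}\\
&\qquad+\rho\iint_{a+b<l}\varphi(a,b)f(l-a-b)\,da\,db. \notag
\end{align}
Both have total mass one. Finally, define the functional
\[
\nu_\infty(\varphi)=\varphi(\infty)-\theta\int_0^\infty
\{\varphi(a)-\varphi(\infty)\}e^{\theta a}\,da .
\]

\begin{res} \label{L:functional}
The constant $K=\sup_{0<s\leq\infty}\|\nu_s\|$ is finite. As $s,l\to\infty$,
$\|\nu_s-\nu_\infty\|\to0$ and $\|\mu_l-\nu_\infty\otimes\nu_\infty\|\to0$.
Moreover, $\int_0^\infty\nu_s(\varphi)\tau(s)\,ds=\varphi(\infty)$ whenever
$\|\varphi\|<\infty$.
\end{res}

\begin{res} \label{L:weight}
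There are a junction weight $\Psi$ and a constant $c_0>0$ such that
$W(a)=\Psi(a)\prod_{i<j}g(a_i+a_j)$ has finite norm and
\[
(\nu_{s_1}\otimes\dots\otimes\nu_{s_m})
\big(W(\,\cdot\,,\infty,\dots,\infty)\big)\geq c_0
\]
for all $m\leq\Delta$ and $s_1,\dots,s_m\in(0,\infty]$.
\end{res}

\section{Proofs of Lemmata} \label{S:lemmata}

Below, $c$ and $C$ are positive constants that may change from line to line,
and $\pi(t)=\theta e^{-\theta t}$. We start with two observations.

\paragraph{Correcting pair marginals}
Let $e(s,t)$ be symmetric and integrable, with marginal $e_1$ and integral
$e_0$, and let $q$ be a probability density. Direct integration shows that
every pair marginal of
\begin{equation} \label{e:Gamma}
\begin{split}
\Gamma(s)=\sum_{i<j}e(s_i,s_j)\prod_{m\neq i,j}q(s_m)
&-(\Delta-2)\sum_ie_1(s_i)\prod_{m\neq i}q(s_m)\\
&+\binom{\Delta-1}{2}e_0\prod_mq(s_m)
\end{split}
\end{equation}
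equals $e$. If $q=\pi$ and $|e|\leq\epsilon\,\pi\otimes\pi$, then
$|\Gamma|\leq2\Delta^2\epsilon\,\pi^{\otimes\Delta}$. Adding $\Gamma$ to a
given measure yields the following criterion.
\begin{itemize}
\item[$(*)$] Let $f\leq C\pi$. Suppose that a symmetric measure
$\Lambda\geq c\,\pi^{\otimes\Delta}$ has a pair marginal density within
$\epsilon\pi(s)\pi(t)$ of $\rho f(s+t)$, where $2\Delta^2\epsilon<c$. Then
(J$^+$) holds.
\end{itemize}

\paragraph{Factoring out an exponential law}
Let $\chi,\psi$ be continuous and integrable with
$(\delta+\chi)*(\delta+\psi)=\delta$. The inverse of $\delta-\pi$ is $\delta$
plus the constant function $\theta$. Hence the functions
\begin{equation} \label{e:factor}
f=\pi-\chi+\pi*\chi,\qquad u(t)=\theta+\psi(t)+\theta\int_0^t\psi(s)\,ds
\end{equation}
satisfy $\delta-f=(\delta-\pi)*(\delta+\chi)$ and (\ref{e:renewal}), and
$\int f=1$. If $f\geq0$ and $\psi$ has compact support, then $u$ is eventually
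constant. By the renewal theorem the constant is $\rho$, so $g$ has finite
range.

\bigskip

\begin{proof}{Lemma~\ref{L:invert}}\\
The bound on $k$ allows us to rearrange, so that
\[
\int j(\xx\cup\yy)\,d\yy
=\int k(\xx\cup\zz)\sum_{\yy\subseteq\zz}(-1)^{n(\yy)}\,d\zz=k(\xx).
\]
For $\xx=\emptyset$ this says that $j$ integrates to one. Conversely, the same
bound ensures that (\ref{e:invert}) holds for any process with product
densities $k$ \cite[\S5.4]{Dale03}.
\end{proof}

\begin{proof}{Lemma~\ref{L:explicit}}\\
Independent exponential variables form a junction vector for the exponential
law. A uniform vector on $\{t\geq0:\sum_it_i=b\}$ satisfies
$P(T_i>s,T_j>t)=(1-(s+t)/b)_+^{\Delta-1}$, so it is a junction vector for
$S(t)=(1-t/b)_+^{\Delta-2}$. Mixing spacing laws amounts to mixing the
functions $Z$, with weights multiplied by the means, and so preserves (J).
Non-increasing densities are mixtures of uniform ones, and non-increasing
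convex densities are mixtures of triangular ones \cite{Will56}.

For (b), a junction vector has $ET_i=m_2/(2m_1)$, $ET_i^2=m_3/(3m_1)$ and
$ET_iT_j=m_3/(6m_1)$. Hence
\[
0\leq{\rm Var}\sum_iT_i
=\frac{\Delta(\Delta+1)m_3}{6m_1}-\frac{\Delta^2m_2^2}{4m_1^2},
\]
which is the inequality. Equality holds exactly when $\sum_iT_i$ is a constant
$b$, as it is for the simplex. In that case, since
$E(T_j\mid T_1=s)=Z(s)/\tau(s)$ for $j\neq1$, we have
$(\Delta-1)Z(s)=-(b-s)Z'(s)$ for almost all $s$ with $Z(s)>0$. Therefore
$Z(s)=(1-s/b)_+^{\Delta-1}$.
\end{proof}

\begin{proof}{Lemma~\ref{L:approx}}\\
We make three successive approximations.

\paragraph{Smoothing}
Let $T$ be a junction vector. Each pair $(T_i,T_j)$ is distributed as
$(UB,(1-U)B)$, where $U$ is uniform on $(0,1)$ and $B$ is independent with law
$\rho t\,F(dt)$. Given $T$, let the $N_i$ be independent Poisson variables with
means $nT_i$. Given these, let the $T^*_i$ be independent gamma variables with
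shape $N_i+1$ and rate $n$. Conditionally on $N_i+N_j=m$, $N_i$ is uniform on
$\{0,\dots,m\}$, so $P(N_i=a,N_j=b)$ has the form $p_{a+b}$. By the binomial
theorem, $(T^*_i,T^*_j)$ has density $\zeta(s+t)$, where
\[
\zeta(t)=n^2\sum_{m\geq0}p_m\,e^{-nt}\frac{(nt)^m}{m!}
\]
is bounded and continuous. So $T^*$ is a junction vector for the law $F_*$ with
density $\zeta/\rho_*$. Here $\rho_*=\int\zeta$ is the density of $T_1^*$ at
zero, that is,
$\rho_*=nP(N_1=0)=\rho\int_0^\infty ne^{-ns}S(s)\,ds$. As $n\to\infty$,
$\rho_*\to\rho$ and $T^*\to T$ in probability. Thus $F_*\to F$.

\paragraph{Adding an exponential tail}
Let $0<\theta<1$. With probability $1-\theta$, replace each $T_i^*$ by its
minimum with an independent exponential variable of rate $2\theta$. With
probability $\theta$, use independent exponential variables of rate $\theta$
instead. The result is a junction vector, with law
$\Lambda_1\geq\theta\,\pi^{\otimes\Delta}$, for the spacing law $F_1$ given by
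\[
Z_1(t)=(1-\theta)e^{-2\theta t}Z_*(t)+\theta e^{-\theta t}.
\]
As $\theta\to0$, $F_1\to F_*$. Differentiation shows that $f_1$ is continuous,
that $e^{\theta t}S_1(t)$ decreases from $1$ to $\alpha=\theta^2/\rho_1>0$, and
that $0\leq f_1-\alpha\pi=O(e^{-2\theta t})$.

\paragraph{Truncating the range}
Put $\chi=\theta S_1-f_1=e^{-\theta t}(e^{\theta t}S_1)'$. Taking Laplace
transforms, $\delta-f_1=(\delta-\pi)*(\delta+\chi)$. Moreover,
$\chi=O(e^{-2\theta t})$ and $\int|\chi|e^{\theta t}\,dt=1-\alpha<1$. Choose
$\theta<\kappa<\kappa'<2\theta$ with $\int|\chi|e^{\kappa't}\,dt<1$. Then
$\psi=\sum_{m\geq1}(-\chi)^{*m}$ is continuous and $O(e^{-\kappa't})$, and
$\delta+\psi$ is the inverse of $\delta+\chi$.

Consider the convolution Banach algebra of continuous functions with norm
$\sup e^{\kappa t}|\varphi|+\int e^{\kappa t}|\varphi|\,dt$, with the unit
$\delta$ adjoined. In it, $\psi$ is a limit of compactly supported functions
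$\psi_r$. For large $r$, $\delta+\psi_r$ has an inverse $\delta+\chi_r$, and
$\chi_r\to\chi$. Define $f_r$ by (\ref{e:factor}), so that
\[
e^{\theta t}f_r(t)=\theta+\theta\int_0^te^{\theta s}\chi_r(s)\,ds
-e^{\theta t}\chi_r(t).
\]
The right hand side is a constant plus $O(e^{-(\kappa-\theta)t})$, and it
converges uniformly to $e^{\theta t}f_1(t)\geq\alpha\theta$. For large $r$,
therefore, $f_r$ is a probability density that satisfies (L$^+$), with pair
correlation function of finite range, and $F_r\to F_1$. Finally, $(*)$ applied
to $\Lambda_1$ gives (J$^+$).
\end{proof}

\begin{proof}{Lemma~\ref{L:thin}}\\
Write $h=g-1$ and let $h$ vanish outside $[0,r]$.

\paragraph{Low intensity}
For small $\theta$ put $H(t)=\int_t^\infty h(s)e^{\theta(s-t)}\,ds$,
$\rho=\theta/(1-\theta H(0))$ and $\psi=-\rho H'=\rho(h+\theta H)$. Then the
function $u$ in (\ref{e:factor}) equals $\rho g$. Since $\psi$ is supported by
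$[0,r]$ and equals $\theta h+O(\theta^2)$, the series
$\chi=\sum_{m\geq1}(-\psi)^{*m}$ equals $-\theta h+O(\theta^2e^{-t})$. By
(\ref{e:factor}), $f=\pi\,\{g+O(\theta)\}$ uniformly. So $f$ is a probability
density and
\[
\rho f(s+t)=\pi(s)\pi(t)\{g(s+t)+O(\theta)\}.
\]
The measure $\prod_{i<j}g(s_i+s_j)\,\pi^{\otimes\Delta}$ has a pair marginal of
the same form, because $\pi$ gives mass $O(\theta)$ to $[0,r]$. As $\inf g>0$,
$(*)$ applies for small $\theta$. Hence $\rho_c>0$.

\paragraph{The loop condition}
Let $\rho<\rho_c$. Choose $\rho_1>\rho$ such that $\rho_1g$ is the renewal
density of a law $F_1$ satisfying (J), and put $p=\rho/\rho_1$. Independent
thinning with retention probability $p$ gives a renewal process with renewal
density $\rho g$ and spacing density $f=\sum_{m\geq1}p(1-p)^{m-1}f_1^{*m}$.
This density is continuous by (\ref{e:renewal}), and strictly positive because
$g$ is.

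The Laplace transform $\hat f_1(z)=1-z/\{z+\rho_1+\rho_1z\hat h(z)\}$ is
meromorphic in the plane and regular at zero. The transform of a non-negative
function is singular at its abscissa of convergence \cite[Ch.~II]{Widd41}. So
this abscissa $-\theta_1$ is negative, and is either a pole or $-\infty$. In
both cases there is $\theta\in(0,\theta_1)$ for which
$(1-p)e^{\theta t}f_1(t)$ is a probability density. Fix
$\theta'\in(\theta,\theta_1)$. Then $S_1(t)=O(e^{-\theta't})$, and the identity
$f_1=\rho_1(S_1+h-h*f_1)$ gives $f_1(t)\leq CS_1(t-r)$ for $t>r$. Thus the
tilted density is bounded and decays exponentially. The renewal density of such
a density converges exponentially fast to a positive limit
\cite[Thm~VII.2.10]{Asmu03}. Here it equals $(1-p)p^{-1}e^{\theta t}f(t)$, so
(L$^+$) holds. In particular, $f$ and $\tau$ both lie between two positive
multiples of $\pi$.

\paragraph{The strict junction condition}
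Let $T$ be an exchangeable junction vector for $F_1$, and let the $\xi_i$ be
independent with law $p\delta+(1-p)f$. Thinning adds such independent
variables to the two recurrence times, so $T+\xi$ is a junction vector for $F$.
Call its law $\Lambda$.

On the event $\{T_2>M\}$, the density of $T_1+\xi_1$ is
$\rho_1(p\delta+(1-p)f)*S_1(\cdot+M)\leq Ce^{-\theta'M}\tau$. Fix $M$ so large
that $T_1+\xi_1$ has density at least $\tau/2$ on the event
$\{T_2,\dots,T_\Delta\leq M\}$. On that event, given $T$ and $\xi_1$, the
other coordinates are independent with laws at least
$(1-p)f(\cdot-T_i)\geq c\pi$ on $[M,\infty)$. Hence
\begin{equation} \label{e:lower}
\Lambda\geq c\,\pi^{\otimes\Delta}\quad\mbox{on the set $B$ of vectors with
at most one coordinate below $M$.}
\end{equation}

Given two coordinates of $T+\xi$, all the others are at least $M$ with
probability at least $P(\xi_1\geq M)^{\Delta-2}>0$. We can therefore restrict
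$\Lambda$ to vectors with exactly two coordinates below $M$, and weight it by a
bounded symmetric function of these two, so as to obtain a measure
$\Gamma_0\leq C\Lambda$ whose pair marginal equals $\tau\otimes\tau$ on
$(0,M)^2$. Let $e$ be $\tau\otimes\tau$ minus this pair marginal. It vanishes
on $(0,M)^2$, and $|e|\leq C\pi\otimes\pi$. Define $\Gamma$ by (\ref{e:Gamma}),
with $q$ equal to $\pi$ conditioned on $[M,\infty)$. Then $\Gamma$ vanishes
outside $B$, so $|\Gamma|\leq C\Lambda$ by (\ref{e:lower}). The measure
$\Lambda+\epsilon(\tau^{\otimes\Delta}-\Gamma_0-\Gamma)$ has the same pair
marginals as $\Lambda$, and for small $\epsilon$ it dominates
$\epsilon\tau^{\otimes\Delta}$.
\end{proof}

\begin{proof}{Lemma~\ref{L:functional}}\\
By (L$^+$), $f\leq Ce^{-\theta t}$, $S\sim\alpha e^{-\theta t}$ and
$Z\sim\rho\alpha\theta^{-1}e^{-\theta t}$. The absolutely continuous parts of
$\nu_s$, of a marginal of $\mu_l$, and of $\mu_l$ have densities
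\[
-\frac{f(s-a)}{S(s)},\qquad-\frac{\rho S(l-a)}{Z(l)},\qquad
\frac{\rho f(l-a-b)}{Z(l)}
\]
on their supports. The first two are bounded in modulus by $Ce^{\theta a}$ and
tend to $-\theta e^{\theta a}$. The third is bounded by $Ce^{\theta(a+b)}$ and
tends to $\theta^2e^{\theta(a+b)}$. The singular parts contribute
$e^{-\sigma s}/S(s)$ and $\rho le^{-\sigma l}/Z(l)$ to the norms. Since
$\sigma>\theta$, the first three claims follow by dominated convergence. The
last is clear for constants. If $\varphi(\infty)=0$, then $\varphi$ is
integrable and the integral equals $\rho\int(\varphi-f*\varphi)=0$.
\end{proof}

\begin{proof}{Lemma~\ref{L:weight}}\\
Let $\Lambda\geq c_1\tau^{\otimes\Delta}$ be the symmetric law of a junction
vector. Then $f>0$, so $\inf g>0$. By (L$^+$), the function
\[
Q_2(s,t)=\frac{\rho f(s+t)}{\tau(s)\tau(t)}
\]
extends continuously to the compact set $[0,\infty]^2$. Partition $(0,\infty)$
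into finitely many intervals $D$ of positive length such that $Q_2$ differs by
at most $c_1/\Delta^2$ from its $\tau\otimes\tau$-average $\bar Q_2(D,D')$ on
each $D\times D'$. Put
\[
\bar Q(D_1,\dots,D_\Delta)
=\frac{\Lambda(D_1\times\dots\times D_\Delta)}{\prod_i\tau(D_i)}\geq c_1 .
\]

Let $\phi_D=(\delta+u)*(S1_D)$ and $\phi_D(\infty)=\tau(D)$. By
(\ref{e:renewal}) and (\ref{e:nu}), $\nu_s(\phi_D)=1_D(s)$ for finite $s$, and
$\sum_D\phi_D=1$. For bounded $D$, (L$^+$) gives
$\phi_D(a)=\tau(D)+O(e^{-\kappa a})$. As the sum is one, the same holds for the
unbounded interval.

Decomposing according to the spacing that covers the origin shows that
$u(a+b)$ is the convolution of $f(a+b)$ with $\delta+u$ in each of the two
variables. Hence $\nu_s\otimes\nu_t$ maps $g(a+b)$ to $Q_2(s,t)$. Define
\begin{align*}
W^0(a)={}&\sum_{D_1,\dots,D_\Delta}\bar Q(D_1,\dots,D_\Delta)
\prod_i\phi_{D_i}(a_i)\\
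&+\sum_{i<j}\Big\{g(a_i+a_j)
-\sum_{D,D'}\bar Q_2(D,D')\phi_D(a_i)\phi_{D'}(a_j)\Big\}.
\end{align*}
This function is symmetric and $\|W^0\|_\kappa<\infty$. For $s_i\in D_i$,
\[
\Big(\bigotimes_i\nu_{s_i}\Big)(W^0)=\bar Q(D_1,\dots,D_\Delta)
+\sum_{i<j}\{Q_2(s_i,s_j)-\bar Q_2(D_i,D_j)\}\geq c_1/2 .
\]

Now set $a_3=\dots=a_\Delta=\infty$. Because $\Lambda$ has pair marginal
$Q_2\,\tau\otimes\tau$, the first sum in $W^0$ becomes
$\sum\bar Q_2(D,D')\phi_D(a_1)\phi_{D'}(a_2)$. The terms in braces with
$j\geq3$ vanish, since $\sum_{D'}\bar Q_2(D,D')\tau(D')=1$. Therefore
$W^0(a_1,a_2,\infty,\dots,\infty)=g(a_1+a_2)$.

It follows that $\Psi^0=W^0/\prod_{i<j}g(a_i+a_j)$ equals one when at most two
arguments are finite. In other words, $\Psi^0_\emptyset=1$ and $\Psi^0_A=0$ for
$|A|=1,2$. Also $\|\Psi^0\|_\kappa<\infty$, as $1/g=1+O(e^{-\kappa t})$.
Multiplying each $\Psi^0_A$ by the indicator of $(0,R]^A$ gives a junction
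weight $\Psi$ with
$\|\Psi-\Psi^0\|\leq e^{-(\kappa-\sigma)R}\|\Psi^0\|_\kappa$. Since
$\|\bigotimes_i\nu_{s_i}\|\leq K^\Delta$, for large $R$ the claim holds with
$c_0=c_1/4$ when $m=\Delta$ and all $s_i$ are finite. By
Lemma~\ref{L:functional}, it extends to infinite $s_i$ by taking limits, and to
$m<\Delta$ by averaging the remaining $s_i$ over $\tau$.
\end{proof}

\section{Proofs of main theorems} \label{S:theorems}

\begin{proof}{Theorem~\ref{t:main}}\\
Statement (a) implies (c) by Lemma~\ref{L:approx} and the finite range case of
Theorem~\ref{t:exact}, which is proved independently below. Clearly (c)
implies (b).

To see that (b) implies (a), suppose more generally that $L_n$ are networks
with a vertex of degree $\Delta$ and shortest edge length $\ell_n\to\infty$,
carrying processes that are stationary along geodesics with spacing laws
$F_n\to F$. Let $T_i^n$ be the distance from that vertex to the first point
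along its $i$-th edge, truncated at $\ell_n/2$. Paths of length at most
$\ell_n$ are geodesics, so
\[
P(T^n_i>s,\;T^n_j>t)=Z_n(s+t),\qquad i\neq j,\quad0\leq s,t<\ell_n/2 .
\]
Since $Z_n\to Z$, the vectors $T^n$ are tight, and any limit in distribution is
a junction vector for $F$.
\end{proof}

\begin{proof}{Theorem~\ref{t:exact}}\\
Take $\Psi$, its range $R$, $W$ and $c_0$ from Lemma~\ref{L:weight}, and define
$k$ by (\ref{e:k}). Let $\ell>4R$ be large, and larger than the range of $g$ if
that is finite. Put $\ell_0=3\ell$. Insert vertices of degree two so that all
edge lengths lie in $[\ell,2\ell]$. Cycles have length at least $9\ell$, so
every path of length at most $4\ell$ is the only geodesic between its
endpoints. We ignore the null set of configurations that contain a vertex.

\paragraph{The product densities, edge by edge}
For a vertex $v$ and an edge $e$ at $v$, let $a_{v,e}$ be the distance from $v$
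to the nearest point of the configuration on $e$, or $\infty$ if there is none.
Let $W_v$ be $W$ evaluated at $(a_{v,e})_{e\ni v}$, padded with $\infty$.

A star has diameter at most $2R$, and no three of its points lie on a geodesic.
As $\ell>4R$, its points lie on different edges at one vertex $v$, and the
$a_i$ are their distances to $v$. Thus the stars correspond to the vertices at
which at least three $a_{v,e}$ are at most $R$. Two points on one edge are
mutually visible exactly when they are consecutive. Two points on edges that
meet at $v$ are mutually visible exactly when each is the nearest to $v$ on its
edge. So the stars and the pairs on adjacent edges together contribute
$\prod_vW_v$ to (\ref{e:k}).

There remain the pairs on disjoint edges $e,e'$. A geodesic between them follows
a {\em route} $P=(e,\omega,e')$, where $\omega$ is a path of at least one
complete edge, of length $|\omega|$, from an end $v$ of $e$ to an end $v'$ of
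$e'$. We identify $P$ with its reverse. Let $D_P$ be the set of distances
$(a,b)\in(0,l_e)\times(0,l_{e'})$ from $v$ and $v'$ for which the route is a
geodesic, and put
\[
b_P=\{g(a_{v,e}+|\omega|+a_{v',e'})-1\}\,1_{D_P}(a_{v,e},a_{v',e'})
\prod_{e''\subseteq\omega}1\{a_{v'',e''}>l_{e''}\},
\]
where $v''$ is a fixed end of $e''$. The last product indicates that $\omega$
is empty. A pair joined by only one geodesic is mutually visible exactly when
that geodesic contains no other point. Hence, on a generic network, almost
everywhere
\begin{equation} \label{e:edgewise}
k(\xx)=\rho^{n(\xx)}\prod_{\substack{x,y\ {\rm consecutive}\\
{\rm on\ an\ edge}}}g(d(x,y))\;\prod_vW_v\;\prod_P(1+b_P).
\end{equation}
If $g$ has finite range, pairs on disjoint edges contribute nothing and all
$b_P$ vanish, so (\ref{e:edgewise}) holds on every network. In both cases
$|k(\xx)|\leq C_L^{n(\xx)}$ for a constant $C_L$.

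\paragraph{Inclusion--exclusion}
We evaluate (\ref{e:invert}) by integrating over $\yy$ on each piece into which
$\xx$ cuts an edge, keeping the values $a_{v,e}$ of $\xx\cup\yy$ fixed. By
(\ref{e:renewal}), the pieces contribute as follows.
\begin{itemize}
\item An interval of length $t$ between consecutive points of $\xx$ contributes
the factor $\sum_{m\geq0}(-\rho)^mg^{*(m+1)}(t)=f(t)/\rho$.
\item A {\em stub}, that is, a piece of length $s$ from a vertex $v$ to the
first point of $\xx$ on $e$, gives $a_{v,e}$ a unit mass at $s$ and the density
$\sum_{m\geq1}(-1)^mu^{*m}(s-a)=-f(s-a)$. This is $S(s)\nu_s$.
\item An edge $e$ without points of $\xx$ gives its two variables the measure
$Z(l_e)\mu_{l_e}$. The three terms in (\ref{e:mu}) come from no, one, and at
least two points of $\yy$ on $e$.
\end{itemize}
The term $b_P$ vanishes if $\omega$ meets $\xx$. Otherwise all its variables
belong to vertices in one gap. So the integral factorises as
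\begin{equation} \label{e:j}
j(\xx)=\rho^{n(\xx)}\prod_GJ(G),
\end{equation}
where $J(G)=f(t)/\rho>0$ for a gap of length $t$ without vertices. For any other
gap, $J(G)=\Xi\prod S(s)\prod Z(l_e)$, with products over its stubs and its
complete edges, and
\[
\Xi=\Big(\bigotimes_{\rm stubs}\nu_s\otimes\bigotimes_{e\subseteq G}\mu_{l_e}
\Big)\Big(\prod_{v\in G}W_v\prod_{P:\,\omega\subseteq G}(1+b_P)\Big).
\]
It remains to show that $\Xi>0$ for all gaps, however large.

\paragraph{Expansion of a gap}
Write $\mu_{l_e}=\nu_\infty\otimes\nu_\infty+\varepsilon_e$ and expand $\Xi$ in
the $\varepsilon_e$ and the $b_P$, which we call {\em defects}. The defect
$\varepsilon_e$ has size one and covers the two ends of $e$. The defect $b_P$
covers the vertices of $\omega$, and its size is the number of edges of
$\omega$. Since $\|1\{a>l\}\|\leq2e^{\sigma l}$, (L$^+$) gives
\[
\|b_P\|\leq Ce^{-\kappa|\omega|}\prod_{e\subseteq\omega}2e^{\sigma l_e}
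\leq C\big(2e^{-(\kappa-\sigma)\ell}\big)^{m}
\]
if $b_P$ has size $m$. Together with Lemma~\ref{L:functional}, this shows that
for any $\eta\in(0,1)$ we can choose $\ell$, independently of the network, such
that every defect of size $m$ has norm at most $\eta^m$.

The term without defects is $\prod_vQ_v$. Here $Q_v$ is obtained by applying
$\nu_s$ or $\nu_\infty$ to each variable of $W_v$, so $Q_v\geq c_0$ by
Lemma~\ref{L:weight}. Call two defects linked if they cover a common vertex. A
general term factorises over the uncovered vertices and the linked classes of
its defects, because both the functional and the integrand do. For a vertex set
$A$, let $z(A)$ be the sum of the factors of all linked classes that cover
exactly $A$, divided by $\prod_{v\in A}Q_v$. It vanishes unless $A$ is
connected and $|A|\geq2$. For a set $U$ of vertices of $G$ put
\[
\Theta(U)=\sum_{\{A_1,\dots,A_p\}}z(A_1)\cdots z(A_p),
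\]
the sum being over families of disjoint subsets of $U$, including the empty
family. Then $\Xi=\Theta(U_G)\prod_vQ_v$, with $U_G$ the vertex set of $G$.

Let $M=\max(1,K^\Delta\|W\|/c_0)$. A class covering $A$ contributes at most
$M^{|A|}\prod\eta^{\rm size}$ to $|z(A)|$, and its sizes add up to at least
$|A|-1$. At most $2\Delta^{m+2}$ defects of size $m$ start at a given vertex.
For small $\eta$, therefore,
\[
|z(A)|\leq M^{|A|}\eta^{(|A|-1)/2}
\exp\Big(|A|\sum_{m\geq1}2\Delta^{m+2}\eta^{m/2}\Big)
\leq(2M)^{|A|}\eta^{(|A|-1)/2}.
\]
A connected set of $n$ vertices containing $v$ is the range of a walk of
$2n-2$ steps from $v$, so there are at most $\Delta^{2n}$ of them. We can thus
fix $\eta$, depending only on $M$ and $\Delta$, such that for every $v$
\begin{equation} \label{e:small}
\sum_{A\ni v}2^{|A|}|z(A)|\leq\sum_{n\geq2}(4M\Delta^2)^n\eta^{(n-1)/2}\leq1 .
\end{equation}

\paragraph{Positivity}
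We use the standard induction for polymer models \cite{Dobr96,Grub71} to show
that $\Theta(U)\geq\Theta(U\setminus\{v\})/2>0$ for all $v\in U$. We have
$\Theta(\emptyset)=1$ and
\[
\Theta(U)=\Theta(U\setminus\{v\})
+\sum_{v\in A\subseteq U}z(A)\,\Theta(U\setminus A).
\]
If the claim holds for smaller sets, then
$0<\Theta(U\setminus A)\leq2^{|A|-1}\Theta(U\setminus\{v\})$. By
(\ref{e:small}) the sum is at most $\Theta(U\setminus\{v\})/2$ in modulus, which
proves the claim for $U$. Hence $\Xi>0$.

By Lemma~\ref{L:invert}, there is a point process with product densities
(\ref{e:k}) and strictly positive density (\ref{e:j}). These formulae give (I)
and (M). A configuration on a geodesic has no stars, and its mutually visible
pairs are the consecutive ones. So the restriction to a geodesic has the
product densities of the stationary renewal process, and (S) follows from the
uniqueness in Lemma~\ref{L:invert}.
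\end{proof}

\begin{proof}{Theorem~\ref{t:critical}}\\
Part (a) follows from Lemma~\ref{L:thin} and Theorem~\ref{t:exact}. Suppose
that (b) fails. Then $\rho g$ is the renewal density of a spacing law $F$, and
the argument in the proof of Theorem~\ref{t:main} applies with $F_n=F$. So $F$
satisfies (J), in contradiction with $\rho>\rho_c$.
\end{proof}

\begin{proof}{Theorem~\ref{t:loop}}\\
Consider the circle of circumference $2T$, with $T$ large. Identities between
product densities are understood almost everywhere. Integrating (M) shows that
$k(\xx)$, for non-empty $\xx$, is a product of weights of the arcs between
consecutive points. The weights are positive and finite, since
$k(\{x,y\})=\rho^2g(d(x,y))$ is.

If one arc is longer than $T$, then $\xx$ lies on a geodesic, and
$k(\xx)=\rho\prod u(t_i)$ over the lengths $t_i$ of the other arcs. Suppose next
that all arcs are shorter than $T$, and insert a point $z$ between consecutive
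points $x,y$. By the product form and (S),
\[
\frac{k(\xx\cup\{z\})}{k(\xx)}=\frac{k(\{x,z,y\})}{k(\{x,y\})}
=\frac{u(d(x,z))\,u(d(z,y))}{u(d(x,y))}.
\]
So $k(\xx)/\prod u(t_i)$, the product now being over all arcs, does not change
when points are added. Comparing two such configurations with their union shows
that it is a constant $c_T>0$. In all cases, therefore,
$k(\xx)=c_T\prod\tilde u(t_i)$, where $\tilde u=u$ on $(0,T)$ and $\tilde u$
equals the constant $b_T=\rho/c_T$ on $(T,2T]$.

Define $\tilde f$ from $\tilde u$ by (\ref{e:renewal}). By
inclusion--exclusion, $c_T\tilde u(2T-t)\tilde f(t)$ is the density of points
whose clockwise successor lies at the end of an arc of length $t$. It is
non-negative, and by (S) its integral over $(T,2T)$ is at most $\rho S(T)$.
Since $u\geq\rho/2$ on $[T-2,T]$, we obtain
$\int_T^{T+2}|\tilde f|\leq2S(T)/c_T$.

Now $\tilde u-u=(\delta+u)*(\delta+\tilde u)*(\tilde f-f)$, and $\tilde f=f$ on
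$(0,T)$. Consequently
\[
\int_T^{T+2}|b_T-u(t)|\,dt\leq\Big(1+\int_0^2u\Big)^2
\Big(1+\frac2{c_T}\Big)S(T).
\]
Multiplying by $c_T$ and using $u\to\rho$ shows that $c_T\to1$. So
$b_T\to\rho$ and the right hand side is at most $CS(T)$. Comparing the bounds
for $T$ and $T+1$ on $[T+1,T+2]$ gives $|b_T-b_{T+1}|\leq2CS(T)$. Hence
$|b_T-\rho|\leq2C\sum_{m\geq0}S(T+m)$, and the theorem follows.
\end{proof}

\end{document}
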